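\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bh}{\mathrm{Bh}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\allowdisplaybreaks

\title{The Price of a Global Threshold:\\
Minimax Rates for Density-Based Clustering in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
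\maketitle

\begin{abstract}
In this paper, we determine the sample complexity of density-based clustering when the sample size $n$ is subexponential in the dimension $d$. The population is a mixture of a fixed number of smooth, strongly log-concave clusters with unknown shapes, locations and scales. Put $m=\log n/\log d$. We show that the level sets of the density have minimax rate $1\wedge\sqrt d/m^2$. A global threshold therefore needs $d^{\Theta(d^{1/4})}$ observations, even for two distant clusters whose labels are given. In contrast, the level sets of the \textit{probability of localized level sets} (\textit{PLLS}) have minimax rate $1/m$ when neighborhoods do not mix clusters, so polynomially many observations suffice. The clusters themselves need no geometric separation: at Bhattacharyya divergence $\Delta$, they cost $d^{\Theta(\sqrt{d/\Delta})}$ observations. A single estimator, based on exhaustive search, attains all three bounds, whereas the bagged $k$-distance needs exponentially many observations. The main tool is a dimension-free equivalence between the mean and the variance of a log-likelihood ratio.
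\end{abstract}

\section{Introduction}

\textit{Density-based clustering} describes a population by the regions where its density is large \cite{hartigan}, and its best-known algorithms cut the density at one level \cite{ester}. One level cannot suit clusters of very different densities. This has led to cluster trees \cite{cdkl} and to methods that compare each point only with its surroundings \cite{zhu}. Hang \cite{hang} gave the second approach a natural target, the \textit{probability of localized level sets} (\textit{PLLS}), which is the rank of the density at a point within a ball around that point. Hang estimates it with the bagged $k$-distance, argues that the resulting method resists the curse of dimensionality, and reports experiments with up to $5000$ features.

The theory of density-based clustering does not reach such dimensions. The rates in \cite{hang}, like the classical rates for level sets and modes \cite{tsybakov,dk}, have the form $n^{-c/d}$ and say nothing until $n$ is exponential in $d$. This leaves three basic questions. Can the PLLS be estimated from fewer observations? Is localization only a convenience, or is it statistically easier than thresholding the density? And when can clusters of unknown shape be recovered at all?

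We answer these questions, with matching upper and lower bounds, for nonparametric mixtures of smooth, strongly log-concave clusters. Our contributions are the following.

\textit{(i)} We find the minimax rate for the level sets of the density. A global threshold needs $d^{\Theta(d^{1/4})}$ observations. The difficulty lies entirely in comparing one cluster with another, and it remains when the clusters are far apart and labeled.

\textit{(ii)} We show that localization removes this barrier. Points of the same cluster can be ordered by density from polynomially many observations, however much the clusters overlap. This yields the minimax rate for the PLLS.

\textit{(iii)} We find the threshold for recovering the clusters. It depends on their divergence alone, so the clusters may, for example, be concentric.

\textit{(iv)} We show that the positive results cannot be obtained from $k$-distances or from modes. Table \ref{tab} collects the conclusions.

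\begin{table}[h]
\centering
\caption{Sample sizes needed in dimension $d$, for a small fixed accuracy $\varepsilon$}\label{tab}
\begin{tabular}{lll}
\toprule
Task & Sample size & Result\\
\midrule
Level sets of the PLLS & $d^{\Theta(1/\varepsilon)}$ & Theorem \ref{thm:local}\\
Level sets of the density & $d^{\Theta(d^{1/4}/\sqrt\varepsilon)}$ & Theorem \ref{thm:global}\\
Clusters at divergence $\Delta$, $C\le\Delta\le cd$ & $d^{\Theta(\sqrt{d/\Delta})}$ & Theorem \ref{thm:cluster}\\
Ranks from bagged $k$-distances; modes & $e^{\Omega(d)}$ & Theorem \ref{thm:knn}\\
\bottomrule
\end{tabular}
\end{table}

Section \ref{sec:method} introduces the targets and the estimator. Section \ref{sec:results} states the main results and relates them to earlier work. Section \ref{sec:error} contains the error analysis, Section \ref{sec:proofs} the proofs, and Section \ref{sec:concl} some concluding remarks.

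\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for closed balls, $z_\pm$ for positive and negative parts, $\sd$ for the standard deviation, and $\gamma$ for the standard Gaussian law on $\R^d$ and its density. For densities $f,g$, let
\[
\KL(f\|g):=\int f\log(f/g),\qquad \Bh(f,g):=-\log\int\sqrt{fg}.
\]
Positive constants $c,C$ may depend on the parameters $\kappa,K,\rho$ introduced below and on nothing else. The dimension $d$ is always assumed to exceed such a constant.

\begin{definition}[Regular Density]
A density $f=e^{-V}$ on $\R^d$ is \textit{$(\sigma,\kappa)$-regular} if $\nabla V$ is Lipschitz and $\sigma^{-2}I\preceq\nabla^2V\preceq\kappa\sigma^{-2}I$ almost everywhere.
\end{definition}

We use the following standard facts; see \cite{bgl,blm}. In (F1)--(F3), $f$ is $(\sigma,\kappa)$-regular with mode $a$.
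\begin{itemize}
\item[(F1)] The Poincar\'e and log-Sobolev inequalities hold with constant $\sigma^2$, that is, $\Var_f(u)\le\sigma^2\E_f\|\nabla u\|^2$ and $\KL(g\|f)\le\frac{\sigma^2}2\E_g\|\nabla\log(g/f)\|^2$. These constants add under convolution. Moreover, $\|\E_gX-\E_fX\|^2\le2\sigma^2\KL(g\|f)$.
\item[(F2)] We have $\sigma^2\kappa^{-1}I\preceq\Cov_f(X)\preceq\sigma^2I$ and $P_f(\|X-a\|>\sigma(\sqrt d+t))\le e^{-t^2/2}$ for $t\ge0$.
\item[(F3)] The law $f$ is the image of $\gamma$ under a $\sigma$-Lipschitz map \cite{caffarelli}.
\item[(F4)] Let $R$ be an $L$-Lipschitz map, bounded by $L$, from a subset of $B(0,2)\subset\R^{d+1}$ to a Euclidean space, and let $G$ be standard Gaussian in that space. Then $\sup|\langle G,R\rangle|\le CL\sqrt d$ with probability at least $1-e^{-d}$. This follows from the Sudakov--Fernique inequality and Gaussian concentration.
\end{itemize}

The population $P$ has density $f=\sum_{j=1}^K\pi_jf_j$, and the $f_j$ are called clusters. We observe $2n$ independent unlabeled points, split into $D_n=(X_1,\dots,X_n)$ and $D_n'=(X_{n+1},\dots,X_{2n})$. By $(X,J)$ and $(X',J')$ we denote two further independent draws together with their cluster labels.

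\subsection{Global and Localized Level Sets}

\begin{definition}[PLLS \cite{hang}]
For $\rho\in(0,1]$, let $B_x$ be the ball centered at $x$ with $P(B_x)=\rho$, where $B_x=\R^d$ if $\rho=1$. The PLLS is
\[
p_\rho(x):=P\bigl(f(X')\le f(x)\mid X'\in B_x\bigr).
\]
\end{definition}

The sets $\{p_1\ge\lambda\}$ are the ordinary level sets of $f$, indexed by their mass. For $\rho<1$, the sets $\{p_\rho\ge\lambda\}$ are the localized level sets. The risk of a $[0,1]$-valued estimator $\widetilde p$ is the misclassified mass averaged over thresholds,
\[
\cR_\rho(\widetilde p,f):=\E\int_0^1P\bigl(\{\widetilde p\ge\lambda\}\triangle\{p_\rho\ge\lambda\}\bigr)\,d\lambda=\E\int|\widetilde p-p_\rho|\,dP .
\]
The extent to which neighborhoods mix clusters is measured by the \textit{impurity}
\[
\iota_\rho(f):=P(X'\in B_X,\ J'\ne J)/\rho .
\]
For a function $s$, let $\cE(s)$ be the event that $\eins\{s(X')\le s(X)\}\ne\eins\{f(X')\le f(X)\}$. For a clustering rule $\widetilde c$, we use the Rand risk
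\[
\cR_{\rm cl}(\widetilde c,f):=P\bigl(\eins\{\widetilde c(X)=\widetilde c(X')\}\ne\eins\{J=J'\}\bigr).
\]

\subsection{Likelihood Scores for Density-Based Clustering}

Algorithm \ref{alg} keeps the empirical PLLS of \cite{hang} but replaces the bagged $k$-distance by a fitted mixture. It uses a finite, data-independent set $\cN_q$ of densities, which is constructed in Proposition \ref{prop:net}.

\begin{algorithm}[h]
\caption{Level sets and clusters from a likelihood score}\label{alg}
\KwIn{Samples $D_n,D_n'$; parameters $K,\kappa,\rho$.}
1. Set $m:=\log n/\log d$, $q:=\lfloor m/2\rfloor-5$ and $k_L:=\lceil\rho n\rceil$.\\
2. Let $\widehat f=\frac1K\sum_{l=1}^K\widehat g_l$ maximize the likelihood of $D_n'$ over $\widehat g_1,\dots,\widehat g_K\in\cN_q$.\\
3. Let $\widehat p_\rho(x)$ be the fraction of the $k_L$ nearest neighbors $X_i\in D_n$ of $x$ with $\widehat f(X_i)\le\widehat f(x)$.\\
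4. Let $\widehat c(x)$ be an index $l$ maximizing $\widehat g_l(x)$.\\
\KwOut{The level sets of $\widehat p_\rho$ and the clustering $\widehat c$.}
\end{algorithm}

\section{Theoretical Results}\label{sec:results}

Fix $\kappa>1$ and an integer $K\ge1$.

\begin{assumption}[Regular Clusters]\label{ass}
Each $f_j$ is $(\sigma_j,\kappa)$-regular for some $\sigma_j\in[e^{-d},e^d]$, and its mode satisfies $\|a_j\|\le e^d$. The weights $\pi_j\ge0$ are arbitrary.
\end{assumption}

Let $\cM$ be the class of these mixtures and $\cM_\rho:=\{f\in\cM:\iota_\rho(f)\le d^{-1/2}\}$. Clusters of weight at least $\rho$ at distances above $8\sqrt d(\sigma_i\vee\sigma_j)$ give an element of $\cM_\rho$; see Lemma \ref{lem:pure}. The class allows widely varying densities, since multiplying a scale by $1.1$ divides the density by $1.1^d$.

Except in Theorem \ref{thm:knn}, we assume throughout that
\[
24\le m=\log n/\log d\le\sqrt d .
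\]
Infima run over all estimators. The lower bounds in Theorems \ref{thm:global}--\ref{thm:cluster} remain true when the labels of the sample are revealed.

\subsection{Convergence Rates for Global Level Set Estimation}

\begin{theorem}\label{thm:global}
Let $K\ge2$ and $\rho\in(0,1/2]$. Then
\[
c\Bigl(1\wedge\frac{\sqrt d}{m^2}\Bigr)\le\inf_{\widetilde p}\sup_{f\in\cM_\rho}\cR_1(\widetilde p,f)\le\sup_{f\in\cM}\cR_1(\widehat p_1,f)\le C\Bigl(1\wedge\frac{\sqrt d}{m^2}\Bigr).
\]
\end{theorem}

Thus the level sets of the density can be estimated consistently if and only if $\log n\gg d^{1/4}\log d$. The lower bound uses only two clusters, one of which is a known Gaussian.

\subsection{Convergence Rates for Localized Level Set Estimation}

\begin{theorem}\label{thm:local}
For all $f\in\cM$ and $\rho\in(0,1]$,
\[
P\bigl(\cE(\widehat f),\,J=J'\bigr)\le\frac Cm,\qquad \cR_\rho(\widehat p_\rho,f)\le\frac Cm+\iota_\rho(f).
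\]
If $K\ge2$ and $\rho\le1/2$, then
\[
\frac cm\le\inf_{\widetilde p}\sup_{f\in\cM_\rho}\cR_\rho(\widetilde p,f)\le\frac Cm .
\]
\end{theorem}

The first inequality needs no separation, and it holds even when the clusters cannot be identified. Theorems \ref{thm:global} and \ref{thm:local} concern the same class $\cM_\rho$. On this class, localization lowers the sample size from $d^{\Theta(d^{1/4})}$ to a polynomial in $d$. Theorem \ref{thm:global} also shows that the impurity term cannot be dropped when $\rho=1$.

\subsection{The Threshold for Cluster Recovery}

For $0<\Delta\le d$, let $\cM(\Delta)$ consist of those $f\in\cM$ with $\pi_j\ge1/(2K)$ and $\Bh(f_i,f_j)\ge\Delta$ for all $i\ne j$.

\begin{theorem}\label{thm:cluster}
We have
\[
\sup_{f\in\cM(\Delta)}\cR_{\rm cl}(\widehat c,f)\le\frac{Cd}{m^2\Delta}.
\]
Conversely, if $K=2$ and $\Delta\le cd/m^2$, then $\inf_{\widetilde c}\sup_{f\in\cM(\Delta)}\cR_{\rm cl}(\widetilde c,f)\ge\frac12-Cn^{-2}$.
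\end{theorem}

A risk of $1/2$ is that of random guessing. In particular, polynomially many observations suffice exactly when $\Delta$ is of order $d$.

\subsection{Limitations of $k$-Distances and Modes}

Call $R$ a \textit{distance score} if $R(x)$ is a coordinatewise nondecreasing function of $(\|x-X_i\|)_{i\le2n}$. The function may depend on the data and on extra randomness. The bagged $k$-distance is a distance score for every choice of $k$, of the subsample size, and of the number of rounds.

\begin{theorem}\label{thm:knn}
Let $n\le e^{cd}$.
\begin{enumerate}
\item[(i)] There is a Gaussian density $f\in\cM$ such that, for every distance score $R$, the empirical rank $\widetilde p(x):=\frac1n\sum_{i\le n}\eins\{R(X_i)\ge R(x)\}$ satisfies $\cR_1(\widetilde p,f)\ge c$.
\item[(ii)] For every estimator $\widetilde a$, there is an $f\in\cM$ with a single cluster, of scale $\sigma\le\sqrt2$ and mode $a$, such that $\|\widetilde a-a\|\ge c\sqrt d$ with probability at least $1/3$.
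\end{enumerate}
\end{theorem}

In the setting of \textit{(i)} there is one cluster, so $\widehat p_1$ has risk at most $C/m$ by Theorem \ref{thm:local}. Hence the PLLS escapes the curse of dimensionality, but its estimate by the bagged $k$-distance does not.

\subsection{Comments and Discussions}

\subsubsection{Comments on the Rates}

The closest result known to us is \cite[Theorem 20]{score}. It shows that mixtures with components at arbitrary distances cost $d^{\Theta(\sqrt d)}$ observations in total variation and $e^{\Theta(d)}$ for the score. This corresponds to the endpoint $m\asymp\sqrt d$ of our range, and we claim nothing new about total variation. Our theorems describe what can be learned with fewer observations, when the fitted density may be nearly singular to the true one. Rates governed by $\log n/\log d$ were found by Bizeul and Klartag \cite{bk} for Lipschitz regression under a log-concave design. The underlying polynomial approximation has since been extended to all strongly log-concave measures \cite{jackson}; we do not use that result.

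Spectral methods for log-concave mixtures \cite{ksv} are efficient and need no smoothness, but they assume separated means, which Theorem \ref{thm:cluster} does not. The results of \cite{cdkl,dk,hang,tsybakov} cover more general shapes than Assumption \ref{ass}, but are informative only when $n$ is exponential in $d$.

\subsubsection{Comments on the Techniques}

Proposition \ref{prop:equiv} uses stochastic localization and F\"ollmer's entropy formula \cite{eldan,lehec,kp}, together with an entropy conservation step as in \cite{ce}. Proposition \ref{prop:net} combines E.~Milman's eigenvalue comparison \cite{milman} with a boosting-type potential argument. Likelihood maximization over a net is classical \cite{bc}. The lower bounds use quiet planting \cite{aco,kz} in a spherical spin glass, and the Lasry--Lions regularization in the form given by Bernard \cite{bernard}.

\section{Error and Complexity Analysis}\label{sec:error}

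Within a cluster, $\log f$ fluctuates on the scale $\sqrt d$. We show that on each cluster the error $\log f-\log\widehat f$ is a constant of order $d/m^2$ plus a fluctuation of order $\sqrt d/m$. A local rank cancels the constant and a global threshold does not. Dividing the two quantities by $\sqrt d$ gives the rates of Theorems \ref{thm:global} and \ref{thm:local}.

\subsection{Mean and Variance of the Log-Likelihood Ratio}\label{sec:equiv}

The following inequalities involve neither the dimension nor any closeness of $f$ and $g$.

\begin{proposition}\label{prop:equiv}
Let $\kappa\ge1$, and let $f$ and $g$ both be $(\sigma,\kappa)$-regular. Then
\[
\frac1{6\kappa}\KL(f\|g)\le\Var_f\Bigl(\log\frac fg\Bigr)\le8\kappa\,\KL(f\|g),\qquad \KL(g\|f)\le64\kappa\,\KL(f\|g).
\]
\end{proposition}

\subsection{Bounding the Approximation and Estimation Errors}\label{sec:approx}

\begin{proposition}\label{prop:net}
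For every integer $1\le q\le\sqrt d$, there is a set $\cN_q$ of densities, each $(\sigma',4\kappa)$-regular for some $\sigma'$, with $\log\#\cN_q\le d^{q+5}$ and the following property. Every cluster $f_j$ allowed by Assumption \ref{ass} satisfies $\min_{g\in\cN_q}\KL(f_j\|g)\le Cd/q^2$.
\end{proposition}

\begin{proposition}\label{prop:mle}
For $f\in\cM$, the quantity $\Gamma:=\int\bigl(|\log(f/\widehat f)|\wedge d\bigr)\,dP$ satisfies $\E\Gamma\le Cd/m^2$.
\end{proposition}

\subsection{Bounding the Ordering Error}\label{sec:order}

\begin{proposition}\label{prop:order}
For $f\in\cM$, conditionally on $D_n'$,
\[
P\bigl(\cE(\widehat f)\bigr)\le C\,\frac{\Gamma+1}{\sqrt d},\qquad
P\bigl(\cE(\widehat f),\,J=J'\bigr)\le C\,\frac{\sqrt{\Gamma+1}}{\sqrt d}.
\]
\end{proposition}

\subsection{An Undetectable Perturbation}\label{sec:hidden}

All three lower bounds come from one cluster that looks Gaussian, although its log-density differs from the Gaussian one by a constant and a fluctuation of exactly the orders above.

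\begin{proposition}\label{prop:hidden}
Let $N:=2n+2$ and $A:=c_0\sqrt d/m$, where $c_0=c_0(\kappa)>0$ is small. There is a random density $\phi$, which is $(\sigma,\kappa)$-regular with $1\le\sigma\le\sqrt2$ and has its mode in $B(0,\sqrt d)$, with the following property. If $Y_1,\dots,Y_N$ are independent with law $\phi$ given $\phi$, then there are real random variables $\xi_1,\xi_2$ such that
\begin{enumerate}
\item[(i)] the law of $(Y_1,\dots,Y_N,\xi_1,\xi_2)$ is within $Cn^{-2}$ in total variation of the standard Gaussian law on $\R^{Nd+2}$;
\item[(ii)] with probability at least $1-Cn^{-2}$, we have $\Bh(\phi,\gamma)\ge A^2/10$ and
\[
\Bigl|\log\frac{\phi}{\gamma}(Y_i)-\frac{A^2}2-A\xi_i\Bigr|\le\frac1n,\qquad i=1,2 .
\]
\end{enumerate}
\end{proposition}

\subsection{Algorithm Complexity Analysis}

Step 2 of Algorithm \ref{alg} searches through up to $\exp(K\sqrt n)$ mixtures, and $\cN_q$ is not given explicitly. Our results therefore concern sample size only. We do not claim a polynomial-time algorithm.

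\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:equiv}}

\begin{proof}[Proof of Proposition \ref{prop:equiv}]
By scaling, we may take $\sigma=1$. Put $h:=\log(f/g)$.

\textit{Upper bound on the variance.} Let $X\sim f$ and $Y_t:=tX+B_t$, where $B$ is an independent Brownian motion. Define
\[
Z_t^f(y):=\int e^{\langle y,x\rangle-t\|x\|^2/2}f(x)\,dx .
\]
The law $f_{t,y}$ of $X$ given $(Y_s)_{s\le t}$ with $Y_t=y$ is proportional to the integrand. Its mean is $\nabla\log Z_t^f(y)$ and its covariance is $\nabla^2\log Z_t^f(y)$. Define $Z_t^g$ and $g_{t,y}$ in the same way, and put $H_t:=\log(Z_t^f/Z_t^g)$ and $\delta_t:=\nabla H_t$. The potentials of $f_{t,y}$ and $g_{t,y}$ have Hessians between $(1+t)I$ and $(\kappa+t)I$. By (F2), $\delta_t$ is Lipschitz with constant
\[
L_t:=\frac1{1+t}-\frac1{\kappa+t}=\frac{\kappa-1}{(1+t)(\kappa+t)}.
\]
We have $dY_t=\nabla\log Z_t^f(Y_t)\,dt+d\widetilde B_t$ for a Brownian motion $\widetilde B$ in the filtration of $Y$ (the innovation process; see \cite{kp}). Both $Z^f$ and $Z^g$ solve $\partial_tZ+\frac12\Delta Z=0$, so It\^o's formula gives
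\[
H_t(Y_t)=\int_0^t\langle\delta_s(Y_s),d\widetilde B_s\rangle+\frac12\int_0^t\|\delta_s(Y_s)\|^2\,ds .
\]
The variable $e^{-H_t(Y_t)}$ is the conditional expectation of $e^{-h(X)}$ given $(Y_s)_{s\le t}$, and $Y_t/t\to X$. Hence $H_t(Y_t)\to h(X)$ almost surely, and $\E H_t(Y_t)\le\E h(X)<\infty$ by Jensen's inequality. We may therefore let $t\to\infty$. The stochastic integral converges in $L_2$, and its variance is
\[
\int_0^\infty\E\|\delta_t(Y_t)\|^2\,dt=2\KL(f\|g).
\]
By (F1), $Y_t$ satisfies the Poincar\'e inequality with constant $t(1+t)$. Thus
\[
\sd\bigl(\tfrac12\|\delta_t(Y_t)\|^2\bigr)\le L_t\sqrt{t(1+t)}\,\bigl(\E\|\delta_t(Y_t)\|^2\bigr)^{1/2}\le\frac{\kappa-1}{\kappa+t}\bigl(\E\|\delta_t(Y_t)\|^2\bigr)^{1/2}.
\]
Integrating in $t$ and using the Minkowski and Cauchy--Schwarz inequalities, we obtain
\begin{equation}\label{eq:two}
\Bigl|\sd_f(h)-\sqrt{2\KL(f\|g)}\Bigr|\le\frac{\kappa-1}{\sqrt\kappa}\sqrt{2\KL(f\|g)} .
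\end{equation}
In particular, $\Var_f(h)\le8\kappa\,\KL(f\|g)$.

\textit{Lower bound on the variance.} If $\kappa\le3/2$, then \eqref{eq:two} gives $\KL(f\|g)\le2\Var_f(h)$. In general, take $t=2\kappa$, so that $(\kappa+t)/(1+t)\le3/2$. This special case applies to the pair $f_{t,y},g_{t,y}$, whose log-ratio is $h$ plus a constant. Hence
\[
\Lambda:=\E\,\KL(f_{t,Y_t}\|g_{t,Y_t})\le2\,\E\,\Var(h(X)\mid Y_t)\le2\Var_f(h).
\]
The laws of $Y_t$ under $X\sim f$ and under $X\sim g$ have density ratio $e^{H_t}$, and the second has log-Sobolev constant $t(1+t)$. The last inequality in (F1) gives $\E\|\delta_t(Y_t)\|^2\le2\Lambda/(1+t)$. By the chain rule for $\KL$,
\[
\KL(f\|g)=\E H_t(Y_t)+\Lambda\le\tfrac12t(1+t)\,\E\|\delta_t(Y_t)\|^2+\Lambda\le(1+t)\Lambda\le6\kappa\Var_f(h).
\]

\textit{Symmetry.} For $s\in[0,1]$, the density $\mu_s\propto fe^{-sh}$ is $(1,\kappa)$-regular. Put $v(s):=\Var_{\mu_s}(h)$. This is the second derivative of $\log\int fe^{-sh}$, so
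\[
\KL(\mu_s\|\mu_t)=\int_s^t(t-u)v(u)\,du,\qquad S:=\int_0^1v=\KL(f\|g)+\KL(g\|f).
\]
Choose $t\in\{0,1\}$ with $|t-s|\ge1/2$. The variance bound gives $(t-s)^2v(s)\le8\kappa|t-s|S$, and so $v\le16\kappa S$. With $\tau:=1/(32\kappa)$, it follows that
\[
\KL(f\|g)\ge\tau\int_0^{1-\tau}v\ge\tau S/2 . \qedhere
\]
\end{proof}

\subsection{Proofs Related to Section \ref{sec:approx}}

\begin{proof}[Proof of Proposition \ref{prop:net}]
Let $\cV$ be the convex set of potentials $V$ with Lipschitz gradient, $V(0)=0$, $\|\nabla V(0)\|\le\sqrt d$ and $I\preceq\nabla^2V\preceq4\kappa I$. Write $\mu_V\propto e^{-V}$. Given a cluster with scale $\sigma$ and mode $a$, choose a power of two $\sigma'\in[\sigma,2\sigma)$, and a point $a'$ in a fixed $e^{-d}/(4\kappa)$-net of $B(0,e^d)$ nearest to $a$. The substitution $x=a'+\sigma'z$ turns the cluster into some $\mu_V$ with $V\in\cV$. There are at most $e^{Cd^2}$ pairs $(a',\sigma')$, so it suffices to cover $\cV$.

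For $U,W\in\cV$, we have $\|\nabla U(x)\|\le\sqrt d+4\kappa\|x\|$, and the mode of $\mu_W$ lies in $B(0,\sqrt d)$. By (F2),
\begin{equation}\label{eq:mom}
\E_{\mu_W}\|\nabla U\|^2\le Cd,\qquad \E_{\mu_W}|U|^3\le Cd^3 .
\end{equation}

\textit{A net for one reference measure.} Fix $W\in\cV$, and let $L=\Delta-\langle\nabla W,\nabla\rangle$ be the self-adjoint generator on $L_2(\mu_W)$. Every $U\in\cV$ lies in its domain. The integrated Bochner formula \cite{bgl}, which extends to Lipschitz gradients by mollification, gives
\[
\E_{\mu_W}(LU)^2=\E_{\mu_W}\|\nabla^2U\|_{\rm HS}^2+\E_{\mu_W}\langle\nabla^2W\,\nabla U,\nabla U\rangle\le Cd .
\]
Let $E$ be the spectral subspace of $-L$ for $[0,q]$. Then $U-\E_{\mu_W}U$ is within $C\sqrt d/q$ of $E$, and its norm is at most $C\sqrt d$. Composition with the map in (F3) is an isometry into $L_2(\gamma)$ that does not increase the Dirichlet energy. By the min--max principle and the Hermite expansion, $\dim E\le\binom{d+q}q\le ed^q$.

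Cover a ball of radius $C\sqrt d$ in $E$ by $(3q)^{\dim E}$ balls of radius $C\sqrt d/q$, and move the centers into $\cV$. We get a set $\cN(W)\subset\cV$ with $\log\#\cN(W)\le ed^q\log(3q)$ such that
\[
\min_{U\in\cN(W)}\sd_{\mu_W}(V-U)\le\delta:=C_1\sqrt d/q\qquad\text{for all }V\in\cV .
\]
We take $C_1\ge1$, so that $\delta\ge1$.

\textit{Moving the reference measure.} Fix $V\in\cV$ and suppose that $\sd_{\mu_W}(V-W)>2\delta$. Choose $U\in\cN(W)$ as above, and put $u:=U-W$, $W_\eta:=W+\eta u\in\cV$ and $\Psi(\eta):=\KL(\mu_{W_\eta}\|\mu_V)$ for $\eta\in[0,1]$. With bars denoting centering under $\mu_{W_\eta}$,
\[
\Psi'(\eta)=-\E_{\mu_{W_\eta}}\bigl[\bar u\,\overline{(V-W_\eta)}\bigr],\qquad
\Psi''(\eta)=\E_{\mu_{W_\eta}}\bigl[\bar u^2+\bar u^2\,\overline{(V-W_\eta)}\bigr].
\]
Since $u=(V-W)-(V-U)$, we have $\Psi'(0)\le-2\delta^2$. By \eqref{eq:mom}, $|\Psi''|\le C_2d^3$. The fixed step $\eta:=\delta^2/(C_2d^3)\le1$ therefore decreases $\Psi$ by at least $1/(C_2d^3)$.

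Start from $W_0=\|x\|^2/2$, for which $\KL(\gamma\|\mu_V)\le Cd$ by (F1) and \eqref{eq:mom}. After at most $Cd^4$ steps we reach a $W$ with $\sd_{\mu_W}(V-W)\le2\delta$. Two applications of Proposition \ref{prop:equiv} give
\[
\KL(\mu_V\|\mu_W)\le C\,\KL(\mu_W\|\mu_V)\le C\delta^2 .
\]
Finally, $W$ is determined by the successive choices of $U$ from nets that do not depend on $V$. The logarithm of the number of possible outcomes, including the choice of $(a',\sigma')$, is at most $Cd^{q+4}\log(3q)+Cd^2\le d^{q+5}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:mle}]
Here $m/4\le q\le m/2-5$, so the set $\mathcal G$ of candidate mixtures has $\log\#\mathcal G\le K\sqrt n$. Approximate each $f_j$ by $g_j\in\cN_q$ and let $g^*:=\frac1K\sum_jg_j\ge\frac1K\sum_j\pi_jg_j$. By convexity,
\[
\KL(f\|g^*)\le\log K+Cd/m^2\le Cd/m^2 .
\]
For $g\in\mathcal G$, put $\ell_g:=\log(f/g)\wedge d$. Then $\E_f[e^{(\ell_g)_-}\eins\{\ell_g<0\}]\le\int g=1$. Hence $\E_f(\ell_g)_-\le1$ and $\E_f[\ell_g^2e^{(\ell_g)_-/2}]\le d^2+3$. For $0<t\le1/2$, the inequality $e^{-tz}\le1-tz+\frac{t^2}2z^2e^{z_-/2}$ now yields
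\[
\E_fe^{-t(\ell_g-\E_f\ell_g)}\le e^{t^2d^2}.
\]
Let $P_n$ be the empirical measure of $D_n'$. Taking $t=n^{-1/2}$, we get
\[
\E\max_{g\in\mathcal G}(P-P_n)\ell_g\le\frac{\log\#\mathcal G}{tn}+td^2\le K+1 .
\]
Moreover, $P_n\ell_{\widehat f}\le P_n\log(f/\widehat f)\le P_n\log(f/g^*)$, and the last term has mean $\KL(f\|g^*)$. Since $\Gamma\le P\ell_{\widehat f}+2$, the claim follows.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:order}}

The first lemma turns errors in value into errors in order.

\begin{lemma}\label{lem:order}
Let $(S,T)$ and $(S',T')$ be independent copies of a pair of real random variables, where $T$ has a density bounded by $M$. For every $b\in\R$,
\[
P\bigl(\eins\{S'\le S\}\ne\eins\{T'\le T\}\bigr)\le2\,\E\bigl[1\wedge4M|S-T-b|\bigr].
\]
\end{lemma}

\begin{proof}
Put $e=S-T-b$ and $e'=S'-T'-b$. A disagreement forces $|T-T'|\le2(|e|\vee|e'|)$. Given $(S,T)$, the event $|T-T'|\le2|e|$ has probability at most $1\wedge4M|e|$, and the other case is symmetric.
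\end{proof}

\begin{lemma}\label{lem:anti}
If $X$ has a $(\sigma,\kappa)$-regular density $g$, then $\log g(X)$ has a density bounded by $2\kappa/\sqrt d$.
\end{lemma}

\begin{proof}
Assume that $\sigma=1$ and that the mode is $0$. Condition on the direction $\omega$ of $X$ and let $v(r):=-\log g(r\omega)$, so that $r\le v'(r)\le\kappa r$. Put $Q(r):=(d-2)\log r-v(r)$. The radius has density $re^{Q(r)}/Z$, and so $v(\|X\|)$ has a density bounded by $e^{Q(r_*)}/Z$, where $r_*$ maximizes $Q$. From $Q'(r_*)=0$ we get $r_*^2\ge(d-2)/\kappa$, and hence $Q''\ge-2\kappa$ on $[r_*,\infty)$. Therefore
\[
Z\ge r_*e^{Q(r_*)}\int_0^\infty e^{-\kappa s^2}ds\ge e^{Q(r_*)}\frac{\sqrt{\pi(d-2)}}{2\kappa}\ge e^{Q(r_*)}\frac{\sqrt d}{2\kappa}. \qedhere
\]
\end{proof}

The next lemma lets us handle a cluster against all fitted components at once. Put $\varphi(z):=\sqrt{z_+\wedge d}$.

\begin{lemma}\label{lem:sqrt}
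For each cluster $f_j$ and each $g\in\cN_q$, there is a number $b(f_j,g)\in[0,\sqrt d]$ such that
\[
\E_{f_j}\bigl(\varphi(\log(f_j/g))-b(f_j,g)\bigr)^2\le C .
\]
Moreover, $\Bh(f_i,f_j)\wedge d\le C\bigl(b(f_i,g)^2+b(f_j,g)^2\bigr)$ for any two clusters.
\end{lemma}

\begin{proof}
Let $\sigma'$ be the scale of $g$ and $\Lambda:=8e^2\kappa$.

Suppose first that $\Lambda^{-1}\le\sigma_j/\sigma'\le\Lambda$. Then both densities are $(\sigma_j\vee\sigma',4\kappa\Lambda^2)$-regular. Put $D:=\KL(f_j\|g)$ and $b:=\varphi(D)$. The case $D=0$ is trivial. Otherwise $|\varphi(z)-b|\le|z-D|/\sqrt D$, and Proposition \ref{prop:equiv} gives the first claim.

For the remaining ratios, put $b:=\sqrt d$. A $(\sigma,\kappa)$-regular density with mode $a$ is at most $\kappa^{d/2}$ times the density of $N(a,\sigma^2I)$. Therefore
\[
\int\sqrt{f_jg}\le(4\kappa)^{d/2}\Bigl(\frac{2\sigma_j\sigma'}{\sigma_j^2+\sigma'^2}\Bigr)^{d/2}\le e^{-d}.
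\]
By Markov's inequality, $P_{f_j}(\log(f_j/g)\le d)\le e^{-d/2}$, which again gives the first claim.

The second claim is trivial if either $b$ equals $\sqrt d$. If neither does, Jensen's inequality gives $2\Bh(f_i,f_j)\le\KL(g\|f_i)+\KL(g\|f_j)$, and the last bound in Proposition \ref{prop:equiv} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:order}]
We discard clusters of weight zero and write $\E_j$ for expectation under $f_j$. Put $T:=\log(\pi_Jf_J(X))$. By Lemma \ref{lem:anti}, $T$ has a density bounded by $2\kappa/\sqrt d$, both unconditionally and given $J$. Furthermore, $\log f(X)\ge T$, and Jensen's inequality gives
\begin{equation}\label{eq:fT}
\E[\log f(X)-T\mid J=j]\le\log(1/\pi_j).
\end{equation}
Note that $\sum_j\pi_j\log(1/\pi_j)\le\log K$. Apply Lemma \ref{lem:order} once with $S=\log f(X)$ and once with $S=\log\widehat f(X)$. Adding the two bounds proves the first inequality.

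For the second, fix $j$ and put $Z_l:=\log(f_j/\widehat g_l)$ and $Z:=\min_lZ_l$. Then
\begin{equation}\label{eq:Z}
Z\le\log(f_j/\widehat f)\le Z+\log K .
\end{equation}
Since $\pi_jf_j\le f$,
\[
\E_j\varphi(Z)^2\le\Gamma_j:=\E_j\bigl[|\log(f/\widehat f)|\wedge d\bigr]+\log(1/\pi_j),\qquad\text{and}\qquad\sum_j\pi_j\Gamma_j\le\Gamma+\log K .
\]
Let $b_j:=\min_lb(f_j,\widehat g_l)$. As $\varphi(Z)=\min_l\varphi(Z_l)$, Lemma \ref{lem:sqrt} gives $\E_j(\varphi(Z)-b_j)^2\le CK$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:bj}
b_j^2\le C(\Gamma_j+1),\qquad \E_j|\varphi(Z)^2-b_j^2|\le C\sqrt{\Gamma_j+1}.
\end{equation}
Next, we have
\[
|Z-b_j^2|\wedge\sqrt d\le|\varphi(Z)^2-b_j^2|+Z_-+\sqrt d\,\eins\{Z>d\}.
\]
Here $\E_jZ_-\le\sum_l\E_j(Z_l)_-\le K$ and $\sqrt d\,P_{f_j}(Z>d)\le(\E_j\varphi(Z)^2)^{1/2}\le\sqrt{\Gamma_j}$. Together with \eqref{eq:Z} and \eqref{eq:bj}, this shows that
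\[
\E_j\bigl[|\log\widehat f-\log f_j+b_j^2|\wedge\sqrt d\bigr]\le C\sqrt{\Gamma_j+1}.
\]
Lemma \ref{lem:order} ignores the shift $b_j^2$. Applying it given $J=J'=j$ to $\log\widehat f$, and to $\log f$ by means of \eqref{eq:fT}, we obtain
\[
P\bigl(\cE(\widehat f)\mid J=J'=j\bigr)\le Cd^{-1/2}\bigl(\sqrt{\Gamma_j+1}+\log(1/\pi_j)\bigr).
\]
Multiply by $\pi_j^2\le\pi_j$, sum over $j$, and use Jensen's inequality.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:hidden}}

Let $\beta:=\frac12\wedge\frac{\kappa-1}{\kappa+1}$. In this subsection $q:=\lceil80m\rceil$. Let $G$ be a standard Gaussian element of $(\R^d)^{\otimes q}$, and define
\[
\theta(x):=(x/\|x\|)^{\otimes q},\qquad h_0(x):=A\langle G,\theta(x)\rangle,\qquad H(x,y):=A^2\langle\theta(x),\theta(y)\rangle .
\]
Thus $h_0$ is a centered Gaussian field with covariance $H$. We first modify it on a small set so that its Hessian is bounded. We will use the Chernoff bound $\gamma(B(0,\sqrt d/2))\le e^{-0.3d}$.

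\begin{lemma}\label{lem:reg}
If $c_0$ is small, there is a random function $h$ with Lipschitz gradient and $-\beta I\preceq\nabla^2h\preceq\beta I$ such that, with probability at least $1-3e^{-d/20}$,
\begin{equation}\label{eq:good}
\sup|h|\le\sup|h_0|\le d/8,\qquad\gamma(h\ne h_0)\le e^{-d/4}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,\infty)$. Put $\Phi(x):=\chi(\|x\|/\sqrt d)\,\theta(x)$ and $h_1:=A\langle G,\Phi\rangle$.

\textit{Derivatives of $\Phi$.} Along a line traversed at unit speed, $x/\|x\|$ moves on a great circle, and the $j$-th derivative of its angle $\alpha$ is $O(\|x\|^{-j})$. The curve $F(\alpha):=(e_1\cos\alpha+e_2\sin\alpha)^{\otimes q}$ has $\langle F(\alpha),F(\alpha')\rangle=\cos^q(\alpha-\alpha')$. Hence $\|F^{(j)}\|^2$ is the $2j$-th moment of a sum of $q$ random signs, which is at most $15q^j$ for $j\le3$. By the chain rule and polarization,
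\[
\|D^j\Phi\|\le C(q/d)^{j/2},\qquad 0\le j\le3 .
\]

\textit{Taylor remainders at a fixed point $x$.} Measure lengths in units of $\sqrt{d/q}$, so that these derivatives are bounded by $C$. For $r>0$ and $\|u\|\le1$, let
\[
R(r,u):=\frac{\Phi(x+ru)-\Phi(x)-rD\Phi(x)u}{r^2}=\int_0^1(1-s)D^2\Phi(x+sru)[u,u]\,ds .
\]
The integral form for $r\le1$ and the quotient form for $r\ge1$ give $\|R\|+\|\partial_uR\|\le C$ and $\|\partial_rR\|\le C(1+r)^{-2}$. Thus $R$ is bounded and $C$-Lipschitz as a function of $(r/(1+r),u)$. We apply (F4) and return to the original units. With probability at least $1-e^{-d}$,
\begin{equation}\label{eq:pinch}
|h_1(y)-h_1(x)-\langle\nabla h_1(x),y-x\rangle|\le\frac{CAq}{\sqrt d}\|y-x\|^2\le\frac\beta4\|y-x\|^2\quad\text{for all }y,
\end{equation}
provided that $c_0$ is small. Since $\theta$ is $\sqrt q$-Lipschitz on the unit sphere, (F4) also gives $\sup|h_0|\le CA\sqrt{qd}\le d/8$ with probability at least $1-e^{-d}$.

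\textit{Regularization.} Let
\[
S_tu(x):=\sup_y\Bigl\{u(y)-\frac{\|x-y\|^2}{2t}\Bigr\},\qquad I_tu:=-S_t(-u),\qquad h:=S_tI_{2t}S_th_1,\qquad t:=1/\beta .
\]
Then $h+\|x\|^2/(2t)$ is convex. The function $v:=I_{2t}S_th_1$ is such that $v-\|x\|^2/(4t)$ is concave. Therefore
\[
h(x)-\frac{\|x\|^2}{2t}=\sup_y\Bigl\{v(y)-\frac{\|y\|^2}{4t}-\frac{\|2x-y\|^2}{4t}\Bigr\}
\]
is concave, because the expression in braces is jointly concave. This proves the Hessian bound.

The operator $S_tI_{2t}S_t$ is monotone and fixes constants, so $\sup|h|\le\sup|h_0|$. It also fixes every quadratic with Hessian $\lambda I$, $\lambda=\pm\beta/2$. Indeed, its three factors preserve the vertex and map $\lambda$ to $\lambda/(1-t\lambda)$, then to $\lambda/(1+t\lambda)$, and then back to $\lambda$. If \eqref{eq:pinch} holds at $x$, then $h_1$ lies between two such quadratics that touch at $x$, and so $h(x)=h_1(x)$. Since $h_1=h_0$ outside $B(0,\sqrt d/2)$, Fubini's theorem gives $\E\,\gamma(h\ne h_0)\le2e^{-0.3d}$. Markov's inequality completes the proof.
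\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:hidden}]
We may assume that $A^2\le d/8$. Since $n\le d^{\sqrt d}$, every bound $e^{-cd}$ is smaller than any fixed power of $1/n$.

\textit{The covariance is small.} Let $Y,Y'$ be independent with law $\gamma$, and let $t$ be the cosine of their angle. Then $H(Y,Y')=A^2t^q$ and $\E t^{2k}\le(2k-1)!!/d^k\le(k/d)^k$. The first of these moment bounds gives $\E e^{2A^2t^2}\le\sqrt2$. As $q/d\le d^{-1/3}$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:zeta}
\zeta:=\E\bigl[|H(Y,Y')|\,e^{|H(Y,Y')|}\bigr]\le2A^2(q/d)^{q/2}\le d^{1-q/6}\le n^{-12}.
\end{equation}

\textit{Definition of $\phi$.} Put $w:=e^{h_0-A^2/2}$, $\widetilde w:=e^{h-A^2/2}$ and $\eta:=n^{-5}$. We have $\E w(x)=1$ and $\E w(x)w(y)=e^{H(x,y)}$. So $\int w\,d\gamma$ has mean $1$ and variance at most $\zeta$. The same holds for $e^{A^2/8}\int\sqrt w\,d\gamma$, with $H/4$ in place of $H$. Let $\Omega_1$ be the event that \eqref{eq:good} holds and that both of these quantities are within $\eta$ of $1$. It has probability at least $1-Cn^{-2}$. On $\Omega_1$,
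\begin{equation}\label{eq:bad}
\int_{\{h\ne h_0\}}(w+\widetilde w)\,d\gamma\le2e^{-d/8}\le\eta,
\end{equation}
and therefore $\widetilde Z:=\int\widetilde w\,d\gamma$ is within $2\eta$ of $1$.

Set $\phi:=\widetilde w\gamma/\widetilde Z$ on $\Omega_1$ and $\phi:=\gamma$ otherwise. The Hessian of $-\log\phi$ lies between $(1-\beta)I$ and $(1+\beta)I$. The mode of $\phi$ lies in $B(0,\sqrt d)$, because $|h|\le d/8$ on $\Omega_1$. Also on $\Omega_1$,
\[
\int\sqrt{\phi\gamma}\le\widetilde Z^{-1/2}\bigl((1+\eta)e^{-A^2/8}+e^{d/16-d/4}\bigr)\le e^{-A^2/8+4\eta}.
\]
Since $A\ge c_0$, this gives $\Bh(\phi,\gamma)\ge A^2/10$.

\textit{Planting.} Let $\mathbb P$ be the joint law of $(G,Y_1,\dots,Y_N)$, and write $H_{ij}:=H(Y_i,Y_j)$ and $G':=G-A\sum_i\theta(Y_i)$. Let $\mathbb Q$ be the law under which $G',Y_1,\dots,Y_N$ are independent standard Gaussians. With respect to the law that makes $G,Y_1,\dots,Y_N$ independent standard Gaussians, $\mathbb Q$ has density
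\[
\exp\Bigl(A\Bigl\langle G,\sum_i\theta(Y_i)\Bigr\rangle-\frac{A^2}2\Bigl\|\sum_i\theta(Y_i)\Bigr\|^2\Bigr)=\exp\Bigl(-\sum_{i<j}H_{ij}\Bigr)\prod_iw(Y_i),
\]
while $\mathbb P$ has density $\widetilde Z^{-N}\prod_i\widetilde w(Y_i)$ on $\Omega_1$.

Let $\Omega_2\subset\Omega_1$ be the event on which, in addition, $h(Y_i)=h_0(Y_i)$ for all $i$ and $|H_{ij}|\le\eta$ for all $i<j$. By \eqref{eq:bad} and \eqref{eq:zeta},
\[
\mathbb P(\Omega_1\setminus\Omega_2)\le2N\eta+2N^2\,\E\bigl[e^{H(Y,Y')}\eins\{|H(Y,Y')|>\eta\}\bigr]\le2N\eta+2N^2\zeta/\eta\le Cn^{-2}.
\]
On $\Omega_2$ we have $d\mathbb Q/d\mathbb P=\widetilde Z^N\exp(-\sum_{i<j}H_{ij})\ge1-CN^2\eta$. Hence $\mathbb P$ and $\mathbb Q$ are within $Cn^{-2}$ in total variation.

Put $r:=H_{12}/A^2$, and define $\xi_1,\xi_2$ by
\[
\langle G',\theta(Y_1)\rangle=\xi_1,\qquad\langle G',\theta(Y_2)\rangle=r\xi_1+\sqrt{1-r^2}\,\xi_2 .
\]
Under $\mathbb Q$, they are independent standard normal variables, independent of all the $Y_i$. This proves \textit{(i)}. On $\Omega_2$,
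\[
\log\frac\phi\gamma(Y_i)=A\langle G',\theta(Y_i)\rangle+\frac{A^2}2+\sum_{j\ne i}H_{ij}-\log\widetilde Z .
\]
If moreover $|\xi_1|\vee|\xi_2|\le n$, which fails with probability at most $Cn^{-2}$, then for $i=1,2$ the right-hand side differs from $A^2/2+A\xi_i$ by at most $Cn\eta\le1/n$. This proves \textit{(ii)}.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:results}}

\begin{proof}[Proof of the upper bounds in Theorems \ref{thm:global} and \ref{thm:local}]
Propositions \ref{prop:mle} and \ref{prop:order}, together with $d/m^2\ge1$, give
\[
P(\cE(\widehat f))\le C\sqrt d/m^2,\qquad P(\cE(\widehat f),J=J')\le C/m .
\]
Fix $D_n'$ and $x$, and let $\bar p(x):=P(\widehat f(X')\le\widehat f(x)\mid X'\in B_x)$. Let $N_x$ count the points of $D_n$ in $B_x$, and let $S_x$ count those among them with $\widehat f(X_i)\le\widehat f(x)$. These counts are binomial with means $n\rho$ and $n\rho\bar p(x)$. The set of $k_L$ nearest neighbors of $x$ and the set $D_n\cap B_x$ are nested, so $|k_L\widehat p_\rho(x)-S_x|\le|k_L-N_x|$. Thus $\E|\widehat p_\rho(x)-\bar p(x)|\le C/\sqrt n$, and
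\[
\cR_\rho(\widehat p_\rho,f)\le\rho^{-1}P\bigl(\cE(\widehat f),X'\in B_X\bigr)+C/\sqrt n .
\]
For Theorem \ref{thm:global}, take $\rho=1$ and recall that the risk is at most $1$. For Theorem \ref{thm:local}, split the event according to whether $J=J'$.
\end{proof}

For the lower bounds we need to know that distant clusters have pure neighborhoods. Put $\epsilon:=e^{-d/2}$ and $O_j:=B(a_j,2\sigma_j\sqrt d)$. By (F2), $f_j$ gives mass at least $1-\epsilon$ to $O_j$.

\begin{lemma}\label{lem:pure}
Suppose that all clusters of positive weight satisfy $\pi_j\ge\rho$ and $\|a_i-a_j\|>8\sqrt d(\sigma_i\vee\sigma_j)$ for $i\ne j$. Then $P(X'\in B_x,J'\ne j)\le\epsilon$ for all $x\in O_j$, and $\iota_\rho(f)\le2\epsilon/\rho$.
\end{lemma}

\begin{proof}
The ball $B:=B(x,4\sigma_j\sqrt d)$ contains $O_j$ and misses every other $O_i$. If $B_x\subset B$, the claim is immediate. Otherwise $B_x\supset O_j$, and cluster $j$ contributes at least $\rho(1-\epsilon)$ to $P(B_x)=\rho$. The bound on $\iota_\rho$ follows by averaging over $x$.
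\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{thm:global} and \ref{thm:local}]
Let $\|a\|=d$, and take $\phi$ from Proposition \ref{prop:hidden}. Consider the two mixtures
\[
f^1:=\rho\phi+(1-\rho)\gamma(\cdot-a),\qquad f^0:=\rho\gamma+(1-\rho)\gamma(\cdot-a).
\]
Both lie in $\cM_\rho$ by Lemma \ref{lem:pure}. A labeled sample from $f^1$ can be generated from $Y_3,\dots,Y_N$ and independent randomness. We use $Y_1,Y_2$ as test points.

\textit{Reduction to ordering two points.} Let $f$ be either mixture, and put $T:=\log(\pi_Jf_J(X))$ and $T':=\log(\pi_{J'}f_{J'}(X'))$. Since $O_1$ and $O_2$ are disjoint, $\int\sqrt{f_1f_2}\le2\sqrt\epsilon$. From $\log(1+z)\le\sqrt z$ we get $\E|\log f(X)-T|\le C\sqrt\epsilon$.

Let $U$ be the distribution function of $T$ evaluated at $T$, and let $U_1$ be its analogue conditionally on $J=1$. Both are uniform by Lemma \ref{lem:anti}. Lemma \ref{lem:order} shows that $\E|p_1(X)-U|\le C\sqrt\epsilon$. As $\pi_1=\rho$, Lemma \ref{lem:pure} shows that for $x\in O_1$ the events $\{X'\in B_x\}$ and $\{J'=1\}$ differ by probability at most $2\epsilon$. Hence also $\E[|p_\rho(X)-U_1|\mid J=1]\le C\sqrt\epsilon$.

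Given an estimator $\widetilde p$, let $\mathcal F$ be the event that $\eins\{\widetilde p(X')\le\widetilde p(X)\}\ne\eins\{T'\le T\}$. Applying Lemma \ref{lem:order} to the pairs $(\widetilde p(X),U)$ and $(\widetilde p(X),U_1)$, we obtain
\begin{align}
P(\mathcal F\mid J=1,J'=2)&\le C\cR_1(\widetilde p,f)+C\sqrt\epsilon,\label{eq:red1}\\
P(\mathcal F\mid J=J'=1)&\le C\cR_\rho(\widetilde p,f)+C\sqrt\epsilon.\label{eq:red2}
\end{align}
By Proposition \ref{prop:hidden}, at the cost of $Cn^{-2}$ in probability, we may treat $(Y_1,\dots,Y_N,\xi_1,\xi_2)$ as standard Gaussian and assume the bounds in \textit{(ii)}. We also use that half the difference of two independent $\chi^2_d$ variables has density at least $c/\sqrt d$ on $[-2\sqrt d,2\sqrt d]$. This follows from Stirling's formula for the gamma density.

\textit{Global level sets.} Take $X=Y_1$ and $X'=a+Y$ with an independent $Y\sim\gamma$. Put
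\[
\Sigma:=\tfrac12(\|Y\|^2-\|Y_1\|^2)+\log\tfrac{\rho}{1-\rho}.
\]
The data and the test points have the same law under $f^0$ and $f^1$. Under $f^0$ we have $T-T'=\Sigma$, while under $f^1$ we have $T-T'\ge\Sigma+A^2/2+A\xi_1-1/n$. The two signs differ on the event
\[
\bigl\{-(A^2\wedge\sqrt d)/4\le\Sigma<0,\ \xi_1\ge0\bigr\},
\]
which has probability at least $c(1\wedge A^2/\sqrt d)$. On this event, $\widetilde p$ errs under one of the two models. So the left-hand sides of \eqref{eq:red1} for $f^0$ and for $f^1$, the latter averaged over $\phi$, sum to at least $c(1\wedge\sqrt d/m^2)-Cn^{-2}$. The remainders $n^{-2}$ and $\sqrt\epsilon$ are $o(d^{-1/2})$, and Theorem \ref{thm:global} follows.

\textit{Localized level sets.} Take $f=f^1$, $X=Y_1$, $X'=Y_2$ and $\Sigma:=\frac12(\|Y_2\|^2-\|Y_1\|^2)$. Then
\[
|T-T'-\Sigma-A(\xi_1-\xi_2)|\le2/n<A .
\]
With probability at least $cA/\sqrt d$, we have $|\Sigma|\le A$. Independently of the data and the test points, each of the events $\xi_1-\xi_2\ge2$ and $\xi_1-\xi_2\le-2$ has probability at least $c$. When $|\Sigma|\le A$, they produce opposite signs of $T-T'$. The left-hand side of \eqref{eq:red2}, averaged over $\phi$, is therefore at least $c/m-Cn^{-2}$. This proves Theorem \ref{thm:local}.
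\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cluster}]
\textit{Upper bound.} Let $l(j)$ be an index that attains the minimum defining $b_j$. Since $\pi_j\ge1/(2K)$, \eqref{eq:bj} gives $b_j^2\le C(\Gamma+1)$. Suppose that $\Gamma+1\le c_1\Delta$ for a small constant $c_1$. The second part of Lemma \ref{lem:sqrt}, applied with $g=\widehat g_{l(i)}$, then gives
\[
b(f_j,\widehat g_{l(i)})\ge b_j+c\sqrt\Delta\qquad\text{for all }i\ne j .
\]
Hence $l$ is a permutation. If $X\sim f_j$ and $\widehat c(X)=l(i)$ for some $i\ne j$, then
\[
\varphi\bigl(\log(f_j/\widehat g_{l(i)})(X)\bigr)\le\varphi\bigl(\log(f_j/\widehat g_{l(j)})(X)\bigr).
\]
By Lemma \ref{lem:sqrt} and Chebyshev's inequality, this has probability at most $C/\Delta$. Using Proposition \ref{prop:mle}, we conclude that
\[
\cR_{\rm cl}(\widehat c,f)\le C/\Delta+P(\Gamma+1>c_1\Delta)\le Cd/(m^2\Delta).
\]

\textit{Lower bound.} Let $f=\frac12\phi+\frac12\gamma$ and $\Delta\le A^2/10$. Then $f\in\cM(\Delta)$ with probability at least $1-Cn^{-2}$. Generate the sample and the two test points from $Y_1,\dots,Y_N$, replacing each point by an independent Gaussian vector whenever its label is $2$. By Proposition \ref{prop:hidden}\textit{(i)}, up to $Cn^{-2}$ in total variation, all points are independent of all labels. In that case every rule has risk $1/2$.
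\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:knn}]
\textit{(i)} Let $\tau:=\kappa\wedge2$, and split $x=(x^1,x^2)$ into blocks of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Take $f\propto e^{-V}$ with $V(x)=\|x^1\|^2/2+\|x^2\|^2/(2\tau)$, and define
\[
x^*:=\Bigl(\bigl(1+\tfrac{1+\tau}{2\sqrt d}\bigr)x^1,\ \bigl(1-\tfrac1{\sqrt d}\bigr)x^2\Bigr).
\]
For $X\sim f$, the law of large numbers gives $\|X^*-X\|\le C$ with probability tending to one, and
\[
\frac{V(X^*)-V(X)}{\sqrt d}\to\frac{\tau-1}4,\qquad\frac{\|X^*\|^2-\|X\|^2}{\sqrt d}\to-\frac{\tau-1}2
\]
in probability. Given such an $X$, each $\langle X^*-X,X_i\rangle$ is a centered Gaussian variable of bounded variance. For $n\le e^{cd}$ with $c$ small, all of them are at most $(\tau-1)\sqrt d/8$ in absolute value, with probability tending to one. Then $X^*$ is closer than $X$ to every sample point, so $\widetilde p(X^*)\ge\widetilde p(X)$.

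On the other hand, $(V(X)-d/2)/\sqrt d$ has a nondegenerate normal limit. So $p_1(X^*)\le p_1(X)-c$ with probability at least $3/4$. For $e:=|\widetilde p-p_1|\le1$, it follows that $\E e(X)+\E e(X^*)\ge c$.

The law of $X^*$ arises from that of $X$ by multiplying each variance by a factor $v_i=1+O(d^{-1/2})$. The likelihood ratio therefore has second moment $\prod_i(1-(v_i-1)^2)^{-1/2}\le C$. By the Cauchy--Schwarz inequality, $\E e(X^*)\le C(\E e(X))^{1/2}$, and so $\E e(X)\ge c$.

\textit{(ii)} Let $r:=\sqrt d/2$, $\omega(z):=z_1(1-\|z\|^2)_+^3$ and $V_\pm(x):=\|x\|^2/2\pm sr^2\omega(x/r)$. Choose the constant $s\le1/4$ so small that $\|s\nabla^2\omega\|\le\beta$. Since $V_-(x)=V_+(-x)$, the densities proportional to $e^{-V_\pm}$ have opposite modes $\pm a$ and the same normalizing constant. By Jensen's inequality, that constant is at least $(2\pi)^{d/2}$. From $\|\nabla V_+(0)\|=sr$ we get $\|a\|\ge sr/2$. The two densities agree outside $B(0,r)$, which has mass at most $e^{d/16-0.3d}$ under each. For $n\le e^{d/6}$, the two sampling laws are thus within $o(1)$ in total variation, and Le Cam's two-point argument gives the claim.
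\end{proof}

\section{Conclusions}\label{sec:concl}

For mixtures of smooth, strongly log-concave clusters, we have found the high-dimensional minimax rates for global and for localized level sets, as well as the threshold for recovering the clusters. Each cluster's log-density can be learned up to an additive constant much sooner than the constant itself. A global threshold needs these constants and costs $d^{\Theta(d^{1/4})}$ observations, whereas the PLLS discards them and costs polynomially many. This gives a statistical reason for localization in addition to its original purpose of handling varying densities.

Two questions remain open here. One is whether our rates can be attained in polynomial time for clusters without geometric separation. The other is whether they extend to clusters that are not log-concave.

\end{document}
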